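# Non-Convex Treatment at Fixed Outfalls: Quality Bounds That Do Not Depend on the Number of Sections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The steady response of a body of water to waste loads is the inverse $G$ of a matrix with non-positive off-diagonal entries and non-negative row and column sums. We prove that any set of columns of $G$ can be signed, in polynomial time, so that no entry of their sum exceeds in magnitude an absolute constant times the largest entry of those columns. No symmetry is assumed, so the currents may circulate in any pattern.

We apply this to polluters with fixed outfalls and non-convex costs. If their discharges change in steps of one common size, some plan supported by effluent charges costs no more than the global minimum and misses each standard by at most a constant times the peak effect of one step. For steps of arbitrary sizes we prove the same with a logarithmic factor that does not involve the number of sections.

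## TABLE OF CONTENTS

Conclusions and Recommendations

Section I. Introduction

Section II. Mathematical Development\*

Section III. Rounding of Discharge Steps\*

Section IV. Derivation of the Non-Convex Problem

Section V. Three Small Scale Problems

Section VI. Economic Considerations

Appendices A and B

\* These sections contain the principal proofs.

## CONCLUSIONS AND RECOMMENDATIONS

When non-convex treatment costs are replaced by their convex envelopes, the optimal plan leaves some polluters part way along a step between two actual options. Let $\beta$ be the largest concentration that one step produces anywhere, and let $T$ be the largest that all the steps produce together. With fixed flows and fixed outfalls, every polluter can be moved to one end of its step, at no increase in total cost, so that no concentration changes by more than the following amounts.

| Currents | Steps | Bound |
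|---|---|---|
| arbitrary | one size | $8000\,\beta$ |
| arbitrary | $k$ sizes | $8000\,k\beta$ |
| arbitrary | arbitrary | $4400\,\beta\,(1+\ln(T/\beta))$ |
| reversible (Section III) | arbitrary | $\beta$ |

The first and third lines are the main results, and the first is best possible apart from its constant. The fourth is the easy case, included because it covers a one-dimensional estuary.

The large constants have not been optimized and are not design figures. We have not determined whether the logarithm in the third line can be removed, and we recommend that question for further work. The results do not cover the choice of by-pass pipes or of the membership of regional plants. Section V shows that the third line fails when outfalls can be chosen.

## I. INTRODUCTION

Graves, Whinston and Hatfield [1] used Thomann's transfer coefficients [2] to plan waste treatment on the Delaware Estuary. Economies of scale confined them to local optima. In their Section VIII they also objected to effluent charges, on the ground that the theory of such charges presupposes convexity. Both difficulties raise the question of how far the non-convex problem lies from the convex one.

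The classical answer is the Shapley–Folkman theorem, as used by Starr [3] and by Aubin and Ekeland [4]; see [5] for a recent refinement. It allows one exceptional agent for each commodity. In a market for water quality every section is a separate commodity [6]. The guarantee therefore weakens as the water is divided more finely, and it says little even for the 30 sections and 44 polluters of [1].

With $n$ sections, general rounding theorems [7, 8] reduce the error from $n\beta$ to order $\sqrt n\,\beta$. This order cannot be improved for arbitrary non-negative matrices. Bounds in terms of the sum or the Euclidean length of a column, surveyed in [9], do not help, since one load may be felt at nearly full strength in every section. Rounding methods for control problems [10, 11] give convergence as the grid is refined for a given equation. We seek one constant for all bodies of water.

Two cases yield to known devices. On a one-way river, one rounds from the head downstream, as in [10]. For reversible transport, one minimizes a quadratic form over signs, as in Bang's lemma [12]. Circulating water supplies neither an order nor a symmetric form. To our knowledge, no bound independent of $n$ has been published for this case.

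Our method moves a unit of load along the random path of a water particle. The mean effect of the move is confined to the sections through which the particle can pass before it stops. Its variance is described by a matrix with bounded row sums, and suitable weights on the sections make the mean effect prevail. A sparse set of reserve sections provides places for the load to stop.

We borrow three further ideas. The two-pass selection of the reserve follows Chvátal and Lovász [13]. Weighting vertices to overcome asymmetry is used for digraph colourings by Knox and Šámal [14]. The four-colouring in Section III is that of Kreutzer, Oum, Seymour, van der Zypen and Wood [15].

## II. MATHEMATICAL DEVELOPMENT

### Transport Matrices

The sections are numbered $1,\dots,n$. Inequalities between vectors hold entry by entry, and a scalar in such an inequality denotes a constant vector. The norm $\|\cdot\|$ is the maximum norm. We write $e_y$ for a unit vector, $1_S$ for the indicator of a set $S$, and $I_S=\operatorname{diag}(1_S)$.

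A *transport matrix* is a non-singular matrix $L$ with non-positive off-diagonal entries and non-negative row and column sums. Put $G=L^{-1}$. We require these standard facts about M-matrices [16, Chapter 6]:

- $G\ge0$.
- Principal submatrices of $L$ are transport matrices.
- Adding a non-negative diagonal matrix to $L$ gives a transport matrix whose inverse is at most $G$.

**Maximum Principle.** *Let $b\ge0$. If $u\le b$ on a set $F$ and $Lu\le0$ off $F$, then $u\le b$ everywhere.*

**Proof:** Let $J$ be the complement of $F$ and put $u'=u-b$. Then

$$L_{JJ}u'_J=(Lu)_J-b(L1)_J-L_{JF}u'_F\le0,$$

and $L_{JJ}^{-1}\ge0$. ∎

It follows that $\|Gq\|$ is attained on the support of $q$. Applying this to $L$ and to $L^T$ gives

$$0\le G_{zy}\le\min(G_{yy},G_{zz}). \tag{1}$$

The inverse of $G_{FF}$ is $L_{FF}-L_{FJ}L_{JJ}^{-1}L_{JF}$. Its off-diagonal entries are non-positive, and its row sums are

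$$(L1)_F-L_{FJ}L_{JJ}^{-1}(L1)_J\ge0 .$$

The column sums are treated alike, so it is a transport matrix. To bound $\|Gq\|$ for loads supported on $F$, we may therefore discard all other sections. We call this *restriction to $F$*.

### The Main Result

**Balance Theorem.** *For every transport matrix and every non-empty set $F$ of sections, there are signs $\varepsilon_y=\pm1$ such that*

$$\Big\|\sum_{y\in F}\varepsilon_y\,Ge_y\Big\|\le 7710\,\max_{y\in F}G_{yy}.$$

*They can be found with a number of arithmetic operations polynomial in $n$.*

Thus the hereditary discrepancy of $G$ is within an absolute factor of its largest entry. In particular, consider a transient, doubly substochastic Markov chain. Its states can be coloured red and blue so that, from every start, the expected numbers of red and blue visits differ by at most $7710g$. Here $g$ is the largest expected number of visits to any one state.

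**Proof:** By restriction and scaling, assume that $F$ contains every section and that $\max_yG_{yy}=1$.

**Step 1: The reserve.** Let $Q=(I+10L)^{-1}$. Then

$$Q\ge0,\qquad Q1\le1,\qquad Q_{xx}\le\tfrac1{10},\qquad 10LQ=I-Q.$$

Go through the sections in increasing order, and put $x$ in $S_0$ if $\sum_{y\in S_0,\,y<x}Q_{xy}<\frac15$. Then go through $S_0$ in decreasing order, and put $x$ in $S$ if $\sum_{y\in S,\,y>x}Q_{xy}<\frac15$. The set $S$ is the reserve.

On $S$ we have $Q1_S\le\frac15+\frac15+\frac1{10}=\frac12$. The Maximum Principle for $I+10L$ extends this bound to every section.

The second pass gives $(I+Q)1_S\ge\frac15 1_{S_0}$. The first gives $Q1_{S_0}\ge\frac15$ off $S_0$. Hence $(I+Q+Q^2)1_S\ge\frac1{25}$ everywhere.

Put $v=10Q1_S$ and $v'=(2I+Q)v$. Then $Lv=(I-Q)1_S$ and $Lv'=(2I-Q-Q^2)1_S$, so

$$0\le v\le5,\qquad Lv\ge 1_S-\tfrac12, \tag{2}$$

$$0\le v'\le15,\qquad Lv'\le 3\cdot1_S-\tfrac1{25}. \tag{3}$$

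**Step 2: The particle.** Adjoin an absorbing state $0$, with $e_0=0$ and $G_{z0}=0$. A particle in section $y$ jumps to another section $y'$ at rate $r_{yy'}=-L_{y'y}$. It jumps to $0$ at rate $r_{y0}=\sum_zL_{zy}$. On functions vanishing at $0$, its generator is $\mathcal Ah=-L^Th$.

Start the particle at $x$, and stop it on entering $Z\cup\{0\}$, where $Z$ is a set of sections not containing $x$. Let $Y$ be the stopping state, and let $f_y$ be the expected time spent in $y$ before stopping. Then $0\le f\le Ge_x$, and $f$ vanishes on $Z$. Dynkin's formula states that, for every function $h$,

$$\mathbb E\,h(Y)-h(x)=\sum_{y=1}^n f_y\,(\mathcal Ah)(y).$$

In particular,

$$\mathbb E\,e_Y=e_x-Lf. \tag{4}$$

Define the non-negative matrix

$$\Gamma_{zy}=\sum_{y'\ne y}r_{yy'}\,(G_{zy'}-G_{zy})^2,$$

where the sum includes $y'=0$. Fix $z$ and let $h(y)=G_{zy}$, so that $\mathcal Ah=-e_z$. For any constant $b$,

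$$\mathcal A\big[(h-b)^2\big](y)=\Gamma_{zy}-2(G_{zz}-b)\,e_z(y). \tag{5}$$

Take $b=0$ and sum over the sections $y$. The left side becomes $-\sum_yh(y)^2(L1)_y\le0$. Therefore

$$\Gamma1\le2. \tag{6}$$

Next take $b=G_{zx}$, which is at most $G_{zz}$ by (1). Dynkin's formula and (5) give $\mathbb E(G_{zY}-G_{zx})^2\le(\Gamma f)_z$. Hence the random vector $\xi=2G(e_Y-e_x)$ satisfies

$$\|\xi\|\le2,\qquad \mathbb E\,\xi=-2f,\qquad \mathbb E\,\xi_z^2\le4(\Gamma f)_z. \tag{7}$$

**Step 3: The weights.** Set

$$a=13000,\qquad\delta=5000,\qquad P=4a(a+\delta+2)=936{,}104{,}000,$$

and let $R=(PL+4\delta I_S)^{-1}\ge0$. Since $R^{-1}1\ge4\delta1_S$, we have $4\delta R1_S\le1$. Consequently

$$-P\,RLv'=-v'+4\delta RI_Sv'\le15.$$

By (3), $1\le75\cdot1_S-25Lv'$. Multiplying by $R$ gives

$$R1\le\frac{75}{4\delta}+\frac{375}{P}.$$

By (6), the row sums of $64\,\Gamma R$ are at most $0.48+48000/P<\frac12$. Define

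$$m^T=1^T(I-64\,\Gamma R)^{-1},\qquad m_0=0.$$

The geometric series shows that $m_y\ge1$ for every section and that $\sum_ym_y\le2n$. Moreover $m^TR^{-1}=1^TR^{-1}+64\,m^T\Gamma$, and the column sums of $R^{-1}$ are non-negative. Thus

$$m^T(PL+4\delta I_S-64\,\Gamma)\ge0. \tag{8}$$

**Step 4: The descent.** Call a vector $\varepsilon$ *admissible* if its entries are odd integers on $S$ and are $\pm1$ off $S$. The extra freedom on $S$ will disappear in Step 5. Put

$$U=G\varepsilon,\qquad H=U+a\varepsilon,\qquad\varphi(s)=\big(\max(s-2,0)\big)^2,$$

$$\Phi(\varepsilon)=\sum_{y\in S}m_yH_y^2+16\sum_{y\notin S}m_y\,\varphi(\varepsilon_yU_y).$$

Call a section $x$ *high* if one of the following holds:

1. $x\in S$ and $H_x\ge2a+\delta+5$.
2. $x\notin S$, $\varepsilon_x=1$ and $U_x\ge7700$.

Suppose that $x$ is high. Run the particle from $x$ with

$$Z=\{y\in S:H_y\le\delta\}\ \cup\ \{y\notin S:\varepsilon_y=-1,\ U_y\le0\}.$$

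Then $x\notin Z$. The vector $\varepsilon'=\varepsilon-2e_x+2e_Y$ is admissible, and $G\varepsilon'=U+\xi$. We estimate the change in $\Phi$ in two stages.

First replace $U$ by $U+\xi$, holding $\varepsilon$ fixed. We use

$$\varphi(s+t)\le\varphi(s)+\varphi'(s)t+t^2.$$

By (7), the expected change is at most

$$-4\sum_{y\in S}m_yH_yf_y-32\sum_{y\notin S}m_y\,\varphi'(\varepsilon_yU_y)\,\varepsilon_yf_y+64\,m^T\Gamma f .$$

Only sections outside $Z$ contribute to the two sums. In the first sum they have $H_y>\delta$. In the second they have either $\varepsilon_y=1$, or else $\varepsilon_yU_y<0$, in which case $\varphi'$ vanishes. The expected change is therefore at most

$$-4\delta\,m^TI_Sf+64\,m^T\Gamma f. \tag{9}$$

Second, change $\varepsilon$ at $Y$ and at $x$, holding $U+\xi$ fixed. Nothing changes at $Y$ if $Y=0$. Otherwise:

- If $Y\in S$, its term changes by $4a(H_Y+\xi_Y+a)m_Y\le Pm_Y$.
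- If $Y\notin S$, then $U_Y+\xi_Y\le2$, so its new term is zero.

At $x$ we have:

- If $x\in S$, its term falls by $4a(H_x+\xi_x-a)m_x\ge(P+1)m_x$.
- If $x\notin S$, its term falls to zero from at least $16\cdot7696^2\,m_x\ge(P+1)m_x$.

By (4), $\mathbb E\,m_Y=m_x-m^TLf$. Adding the two stages and using (8),

$$\mathbb E\,\Phi(\varepsilon')-\Phi(\varepsilon)\le-m_x-m^T(PL+4\delta I_S-64\,\Gamma)f\le-1. \tag{10}$$

Some $Y\in Z\cup\{0\}$ therefore lowers $\Phi$ by at least 1, and it can be found by trying each. Since $\Phi(-\varepsilon)=\Phi(\varepsilon)$, the same is true if $-\varepsilon$ has a high section.

Start from $\varepsilon=1$, where $\|U\|\le n$ and so $\Phi=O(n^3)$. Since $\Phi\ge0$, after $O(n^3)$ moves neither $\varepsilon$ nor $-\varepsilon$ has a high section.

**Step 5: The terminal point.** If $y\in S$ and $\varepsilon_y\ge3$, then

$$U_y=H_y-a\varepsilon_y<-a+\delta+5=-7995. \tag{11}$$

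By (2),

$$L(U-2v)\le\varepsilon+1-2\cdot1_S .$$

The right side is positive only at sections of $S$ with $\varepsilon_y\ge3$ and at sections outside $S$ with $\varepsilon_y=1$. At all of these, $U-2v\le U<7700$. The Maximum Principle gives $U-2v\le7700$ everywhere, and hence $U\le7710$.

The same argument for $-\varepsilon$ gives $U\ge-7710$. Now (11) is impossible, so no entry of $\varepsilon$ is 3 or more. By symmetry none is $-3$ or less. Thus $\varepsilon$ is a vector of signs with $\|G\varepsilon\|\le7710$. ∎

## III. ROUNDING OF DISCHARGE STEPS

Let polluter $j=1,\dots,N$ have a step of size $w_j>0$ in section $s(j)$. The effect of the step is $g_j=w_jGe_{s(j)}$. Put

$$\beta=\max_j\|g_j\|,\qquad T=\Big\|\sum_jg_j\Big\|,\qquad \sigma=\sum_{w}\ \max_{j:\,w_j=w}\|g_j\|,$$

where the last sum runs over the distinct sizes. With $k$ sizes, $\sigma\le k\beta$. If the sizes come from a scale $w,w/2,w/4,\dots$, then $\sigma\le2w\max_yG_{yy}$, however many sizes occur.

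Call $L$ *reversible* if $DL$ is symmetric for some positive diagonal matrix $D$.

**Rounding Theorem.** *For every $p\in[0,1]^N$ and every cost vector $c$, there is an $x\in\{0,1\}^N$ with*

$$c\cdot x\le c\cdot p,\qquad\Big\|\sum_j(x_j-p_j)g_j\Big\|\le E,$$

*where $E$ may be taken as any of the following:*

*(a) $E=8000\,\sigma$;*

*(b) $E=4400\,\beta\,(1+\ln(T/\beta))$;*

*(c) $E=\beta$, provided $L$ is reversible.*

*In case (a), $x$ can be found with polynomially many arithmetic operations.*

The proof uses $\sigma$, $\beta$ and $T$ only as upper bounds, with $T\ge\beta$.

**Proof:** We begin with the reduction of Lovász, Spencer and Vesztergombi [8]. Suppose every subset of the $g_j$ has a signed sum of norm at most $E'$, and suppose the entries of $p$ are multiples of $2^{-k}$.

Sign the set of $j$ for which $2^kp_j$ is odd, and add $2^{-k}$ times these signs to $p$. Reverse all the signs if necessary, so that the cost does not rise. The entries are now multiples of $2^{-(k-1)}$ in $[0,1]$. Repetition produces $x$ with total error at most $E'$. A general $p$ follows by taking limits, since there are finitely many $x$.

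For an algorithm, first move each $p_j$ in its cheaper direction to a multiple of $2^{-k}$, with $k=\lceil\log_2N\rceil$. This adds at most $\beta\le\sigma$ to the error.

It remains to sign an arbitrary subset. Two steps in the same section can be given opposite signs and replaced by one step equal to their difference. This increases neither $\beta$ nor $T$. After dropping zero steps and restricting, we may assume one step $w_y>0$ in each section. Write $W=\operatorname{diag}(w)$.

**Case (a).** Carry out the last reduction for each size separately, so that paired steps cancel exactly. The Balance Theorem, applied to each size, gives $E'=7710\,\sigma$.

**Case (b).** Scale so that $\beta=1$. We first prove a thinning statement.

*If $w_yG_{yy}\le1$ for all $y$ and $GW1\le T$, then for every $p\in[0,1]^n$ there is a $p'\in[0,1]^n$ such that*

$$\|GW(p'-p)\|\le288,\qquad GW1_F\le7+\tfrac78T, \tag{12}$$

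*where $F=\{y:0<p'_y<1\}$.*

In this argument let $Q=(8L+W)^{-1}W$. Then $Q\ge0$, $Q1\le1$ and $Q_{yy}\le\frac18$. Also

$$(I-Q)^{-1}=I+\tfrac18GW,\qquad(I-Q)^{-1}Q=\tfrac18GW. \tag{13}$$

Following [15], two-colour the sections in increasing order. Give $y$ the colour with the smaller total weight $Q_{yz}$ among earlier sections $z$. Make a second two-colouring in decreasing order in the same way. The pairs of colours form four classes, and the other members of the class of $y$ have total weight at most $\frac12$ in row $y$.

Assign the levels $-288,-96,96,288$ to the four classes, and let $\theta_y$ be the level of $y$. Put $U=GW(p'-p)$. By Brouwer's theorem, the map sending $p'$ to the projection of $p'-U+\theta$ on $[0,1]^n$ has a fixed point. At that point,

$$U_y\le\theta_y\ \text{ if }p'_y>0,\qquad U_y\ge\theta_y\ \text{ if }p'_y<1 .$$

Now $LU=W(p'-p)$ is positive only where $p'_y>0$ and negative only where $p'_y<1$. The Maximum Principle gives $\|U\|\le288$.

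Let $\eta_y=\sum_zQ_{yz}(U_z-U_y)^2$. We have $(I-Q)U=8Q(p'-p)$, whose norm is at most 8. With products of vectors taken entry by entry,

$$\eta\le-(I-Q)U^2+2U\cdot(I-Q)U\le-(I-Q)U^2+\frac{192^2}{8}.$$

On $F$ we have $U=\theta$, and distinct levels differ by at least 192. Hence $Q1_F\le\frac18+\frac12+\eta/192^2$ on $F$. Off $F$ we have $Q1_F\le1$. In every section, therefore,

$$(I+Q)1_F\le\frac{13}8+\frac{\eta}{192^2}\le\frac74-\frac{(I-Q)U^2}{192^2}.$$

Multiply by the non-negative matrix $(I-Q)^{-1}$ and use (13). This gives $\frac14GW1_F\le\frac74(1+T/8)$, which proves (12).

Now start from $p=\frac12$. Apply (12) repeatedly, restricting each time to the sections that are still fractional. After $k=\lceil\log_{8/7}T\rceil$ rounds, those sections satisfy

$$GW1_F\le56+(7/8)^kT\le57 .$$

Round them arbitrarily to obtain $x$. The signs $2x-1$ have error at most

$$2(288k+57)\le4314\ln T+690\le4400(1+\ln T).$$

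**Case (c).** The matrix $DG$ is symmetric. As in [12], choose signs minimizing $q^TDGq$, where $q=W\varepsilon$, and let $U=Gq$. Reversing $\varepsilon_y$ changes the form by

$$4D_{yy}w_y\,(w_yG_{yy}-\varepsilon_yU_y)\ge0.$$

Hence $\varepsilon_yU_y\le\beta$ for every $y$. The Maximum Principle, applied to $U$ and to $-U$, gives $\|U\|\le\beta$. ∎

## IV. DERIVATION OF THE NON-CONVEX PROBLEM

### Material Balance

Let $r_{zy}\ge0$ be the rate at which water passes from $z$ to $y$, counting both net flow and dispersive exchange. The index $0$ denotes the outside. These rates are fixed, and inflow equals outflow in each section.

Let section $y$ have volume $V_y$ and decay rate $k_y>0$. Loads $q$ of biochemical oxygen demand (BOD) produce steady concentrations $u$, above background, that satisfy

$$(Lu)_y=(k_yV_y+r_{0y})\,u_y+\sum_{z\ne0,y}r_{zy}(u_y-u_z)=q_y .$$

The row sums of $L$ are $k_yV_y+r_{0y}$. Because water is conserved, the column sums are $k_yV_y+r_{y0}$. Hence $L$ is a transport matrix.

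If the sections form a chain or a tree, with exchange in both directions across every interface, then $L$ is reversible. The entries of $D$ are determined one interface at a time.

### Quality Constraints

Let $L'$ be the same matrix with reaeration rates $k'_y>0$ in place of $k_y$. The oxygen deficit $d$ satisfies $(L'd)_y=k_yV_yu_y$. The matrix of transfer coefficients is thus

$$A=(L')^{-1}\operatorname{diag}(k_yV_y)\,G .$$

Put $\kappa=\max_yk_y/k'_y$. For any $q$, of either sign, $L'(\kappa\|u\|\,1\pm d)\ge0$. It follows that

$$\|Aq\|\le\kappa\,\|Gq\|. \tag{14}$$

### Treatment Costs

Polluter $j$ discharges into a fixed section $s(j)$. It chooses from a finite list of options, each consisting of a load $\ell$ and a cost $C_j(\ell)$. No convexity is assumed. For a vector $b$ of permitted deficits, the problem is

$$\text{Minimize }\sum_jC_j(\ell_j)\quad\text{subject to}\quad\sum_j\ell_j\,Ae_{s(j)}\le b. \tag{15}$$

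Allowing each polluter to mix its options gives a linear program, which we call the *convexified problem*. The *steps* of a polluter are the differences in load between consecutive options lying on its lower convex envelope.

## V. THREE SMALL SCALE PROBLEMS

**One polluter.** Take $N=1$, $c=-1$ and a small $p>0$. The cost condition forces $x=1$, and the error is $(1-p)\beta$. Thus bound (c) is exact, and for steps of one size bound (a) has the right order.

**A ring.** Take three sections with $L=I-\frac12\Pi$, where $\Pi$ is the cyclic shift. Then $G=\frac87(I+\frac12\Pi+\frac14\Pi^2)$. In any choice of signs two neighbours agree, so

$$\|G\varepsilon\|\ge\big(1+\tfrac12-\tfrac14\big)G_{yy}=\tfrac54G_{yy}.$$

Circulation therefore defeats the reversible bound. The best constant in the Balance Theorem lies between $5/4$ and $7710$.

**A delta with by-pass pipes.** Let a unit flow divide in half $k$ times, forming a binary tree of sections, with no decay. At each fork of depth $i=0,\dots,k-1$, place a polluter with load $2^{-i-1}$ that may be piped into either branch. The load raises the concentration by 1 in that branch and everywhere below it.

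Dividing every load equally gives concentration $k/2$ at each mouth. If each polluter chooses one pipe, then following the chosen branches leads to a mouth with concentration $k$. The error is $k/2$, although one pipe has effect 1 and all the pipes together have effect $k$. Hence no bound of the form (b) holds when outfalls are decision variables.

## VI. ECONOMIC CONSIDERATIONS

Let $E$ be any applicable bound from the Rounding Theorem. Compute $\beta$ and $\sigma$ over all the steps of all the polluters, and compute $T$ from the largest step of each polluter. Then $E$ does not depend on $b$.

**Charge Theorem.** *In the model of Section IV, suppose the convexified problem is feasible. Then there are section prices $\pi\ge0$, and one actual option for each polluter, such that:*

1. *Each polluter's option minimizes its treatment cost plus an effluent charge of $(A^T\pi)_{s(j)}$ per unit of load.*
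2. *The total treatment cost is at most the value of the convexified problem, and hence at most the cost of every feasible plan for (15).*
3. *The deficit is at most $b_y+\kappa E$ in every section, and at least $b_y-\kappa E$ in every section with $\pi_y>0$.*

**Proof:** The cheapest mixture with a given mean load can be taken to use one option on the envelope, or two consecutive ones. Choose an optimal solution of this form, and let $\pi$ be optimal dual prices for the quality constraints.

By complementary slackness, every option used with positive weight minimizes cost plus charge, and every constraint with $\pi_y>0$ is tight.

For each polluter that uses two options, let $w_j$ be the step between them. Let $p_j$ be the weight on the larger load, and let $c_j$ be the cost of that option minus the cost of the other. The Rounding Theorem selects one option from each pair, which gives statements 1 and 2. It changes no concentration by more than $E$, so (14) gives statement 3. ∎

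If the standards must be met exactly, apply the theorem with $b-\kappa E$ in place of $b$, provided that convexified problem is feasible. The resulting plan meets $b$ and costs no more than any plan that meets the tighter standards.

Charges alone need not produce this plan, because a polluter may be indifferent between the two ends of its step. The authority must settle such ties, for example through the discharge licenses proposed in [1]. At the stated charges, no polluter prefers another option to the one assigned.

For treatment at fixed outfalls in steps of a common size, this answers the convexity objection of [1]. Whatever the currents and the number of sections, non-convexity disturbs the concentrations by no more than a fixed multiple of the peak effect of one step.

## APPENDIX A

(Nomenclature)

| Symbol | Meaning |
|---|---|
| $n$, $N$ | numbers of sections and polluters |
| $L$, $G$ | transport matrix and its inverse |
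| $A$ | transfer coefficients from load to oxygen deficit |
| $w_j$, $s(j)$, $g_j$ | size, section and effect of step $j$ |
| $\beta$ | peak effect of one step |
| $T$ | peak effect of all steps together |
| $\sigma$ | sum over step sizes of the peak effect of one step of that size |
| $\kappa$ | largest ratio of decay rate to reaeration rate |
| $S$, $m$, $\Gamma$, $\Phi$ | reserve, weights, variance matrix and descent function of Section II |

## APPENDIX B

(References)

[1] Graves, G.W., Whinston, A.B., and Hatfield, G.B., *Mathematical Programming for Regional Water Quality Management*, Federal Water Quality Administration, 16110 FPX, 1970.

[2] Thomann, R.V., "The Use of Systems Analysis to Describe the Time Variation of Dissolved Oxygen in a Tidal Stream", dissertation, New York University, 1963.

[3] Starr, R.M., "Quasi-Equilibria in Markets with Non-Convex Preferences", *Econometrica* 37, 1969.

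[4] Aubin, J.-P., and Ekeland, I., "Estimates of the Duality Gap in Nonconvex Optimization", *Math. Oper. Res.* 1, 1976.

[5] Dey, S.S., and Xu, J., "Asymptotically Strong Dual of Smooth Nonconvex Problems: A Smooth Shapley-Folkman Perspective", arXiv:2601.19003, 2026.

[6] Montgomery, W.D., "Markets in Licenses and Efficient Pollution Control Programs", *J. Econ. Theory* 5, 1972.

[7] Spencer, J., "Six Standard Deviations Suffice", *Trans. Amer. Math. Soc.* 289, 1985.

[8] Lovász, L., Spencer, J., and Vesztergombi, K., "Discrepancy of Set-Systems and Matrices", *European J. Combin.* 7, 1986.

[9] Bansal, N., and Nikolov, A., *Discrepancy Theory: An Algorithmic and Geometric Perspective*, arXiv:2608.00140, 2026.

[10] Sager, S., Bock, H.G., and Diehl, M., "The Integer Approximation Error in Mixed-Integer Optimal Control", *Math. Program.* 133, 2012.

[11] Manns, P., and Kirches, C., "Multidimensional Sum-Up Rounding for Elliptic Control Systems", *SIAM J. Numer. Anal.* 58, 2020.

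[12] Bang, T., "A Solution of the 'Plank Problem'", *Proc. Amer. Math. Soc.* 2, 1951.

[13] Chvátal, V., and Lovász, L., "Every Directed Graph Has a Semi-Kernel", *Hypergraph Seminar*, Lecture Notes in Math. 411, 1974.

[14] Knox, F., and Šámal, R., "Linear Bound for Majority Colourings of Digraphs", *Electron. J. Combin.* 25, 2018.

[15] Kreutzer, S., Oum, S., Seymour, P., van der Zypen, D., and Wood, D.R., "Majority Colourings of Digraphs", *Electron. J. Combin.* 24, 2017; arXiv:1608.03040.

[16] Berman, A., and Plemmons, R.J., *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.
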